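# Nonempty but Wrong: Undetected Failures in Stochastic Set-Membership Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-membership estimate built from too small a bound on the noise sample covariance may become empty, which warns the user. It may also stay nonempty and miss the true parameters. We determine how likely this undetected failure is when the bound is fixed in advance and the noise covariance is arbitrary. For i.i.d. Gaussian noise, $n_x$ states, $n_z$ full-rank regressors independent of the noise, and $N\ge\max\{16n_x,2n_z\}$ samples, the worst-case probability has exact order $\min\{1,n_zn_x^{1/6}/\sqrt N\}$. The upper bound extends to nonlinear systems under feedback if $n_z\ge n_x$ and the data are accepted only after an excitation check with bounded condition number. With this check, linear images of a fixed isotropic sub-Gaussian law give $\mathcal O(\log N/\sqrt N)$, unless a one-dimensional projection of that law is a random sign. In that case, failure can be certain.

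## I. Introduction

Set-membership estimation (SME) returns all parameters that explain the data with an admissible noise sequence [2]. If admissibility is a bound on the noise energy, the result is described by a quadratic matrix inequality and can be passed directly to robust controller synthesis [3], [4]. The resulting guarantees presuppose a correct noise bound, which is rarely known. For bounded noise, one remedy is to learn the bound [5]. For unbounded noise, high-probability bounds have been imposed on each sample [6] or on the sample covariance [1], [3].

Brändle, Chatzikiriakos, Iannelli and Allgöwer [1] observe that the covariance-based set also tests its own assumption. If the true covariance is fixed and exceeds the assumed one in some direction, the set becomes empty as $N\to\infty$. Least squares confidence ellipsoids [7] give no such warning. For a finite experiment, however, a third outcome is possible: the set is nonempty, a controller is certified on it, and the true system lies outside. This leads to the question studied here.

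*How likely is the set to be nonempty and wrong, if nothing is known about the noise covariance?*

The closest discussions we know are in econometrics, where confidence sets obtained by inverting tests can be empty, misleadingly short [8], or spuriously precise under misspecification [9]. We are not aware of a bound for SME that is uniform over wrong noise covariances.

*Contribution.* For i.i.d. Gaussian noise and full-rank exogenous regressors, we find the worst-case probability up to universal constants (Theorem 1). The warning becomes reliable when $N$ is large compared with $n_z^2n_x^{1/3}$, and it can fail almost surely when $N$ is small compared with this quantity. We then bound the probability for nonlinear closed-loop data that pass an excitation check, without losing a logarithm in $N$ (Theorem 2). For sub-Gaussian noise, we characterize the laws for which the protection persists (Theorem 3). Finally, with Gaussian noise and regressors and $n_z\ge n_x$, no compact noise set with nominal coverage at least $1/2$ improves on the order $N^{-1/2}$ (Proposition 1).

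The exponent $1/6$ comes from the Tracy–Widom scale of the largest sample eigenvalue [10]. Limit theorems for general covariances, such as [11], impose spectral conditions and do not bound the density, so we prove the bound we need in the Appendix.

*Notation.* We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants. A white Wishart matrix with $K$ degrees of freedom is $\Xi\Xi^\top$, where $\Xi\in\mathbb R^{n_x\times K}$ has independent standard Gaussian entries.

## II. Problem Setting

The data come from
$$x_{t+1}=\theta_*z_t+w_t,\qquad t=0,\dots,N-1, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$, a known lifting $z_t=\phi(x_t,u_t)\in\mathbb R^{n_z}$, and unknown $\theta_*$.

**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that:

i) $z_t$ is $\mathcal F_t$-measurable;

ii) $w_t=M\xi_t$, where $\xi_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$;

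iii) the $\xi_t$ share one zero-mean sub-Gaussian law with covariance $I$.

The deterministic matrix $M\in\mathbb R^{n_x\times n_x}$ is unknown and arbitrary.

This assumption holds throughout and allows any causal feedback. We call the noise Gaussian if $\xi_t\sim\mathcal N(0,I)$. Collect the columns $x_{t+1},z_t,w_t,\xi_t$ in $X,Z,W,\Xi$. For a number $\gamma>0$ fixed before the experiment, let
$$\Theta=\{\theta\mid (X-\theta Z)(X-\theta Z)^\top\preceq\gamma I\}. \tag{2}$$
The set of [1] has $\gamma=(\sqrt N+\kappa_\delta)^2$, where $\kappa_\delta$ is chosen to give coverage $1-\delta$ when $M=I$. Any positive definite bound in place of $\gamma I$ reduces to (2) by a change of coordinates.

An *undetected failure* is the event
$$\mathcal U=\{\Theta\neq\emptyset,\ \theta_*\notin\Theta\}.$$
Let $\Pi$ be the orthogonal projector onto the row space of $Z$. For every $\theta$,
$$(X-\theta Z)(X-\theta Z)^\top\succeq W(I-\Pi)W^\top,$$
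with equality at a least squares solution. Hence
$$\mathcal U=\{\|W(I-\Pi)W^\top\|\le\gamma<\|WW^\top\|\}. \tag{3}$$
If $M=0$, this event is empty. Otherwise, dividing $M$ by $\|M\|$ and $\gamma$ by $\|M\|^2$ leaves (3) unchanged. We therefore take $\|M\|=1$ when proving upper bounds.

For closed-loop data, we fix $0<c_3\le c_4$ and use the excitation event of [1],
$$\mathcal E=\{c_3I\preceq \tfrac1N ZZ^\top\preceq c_4I\},\qquad d:=n_x+n_z\log(2c_4/c_3).$$
The user can check $\mathcal E$, as well as $\Theta\ne\emptyset$, from the data.

## III. Undetected Failures

By (3), a failure goes undetected only if $\gamma$ separates the noise energy from the residual energy. We compare the gap between these two energies with their random fluctuation.

### A. Exogenous regressors

The following lemma is proved in the Appendix.

**Lemma 1.** Let the noise be Gaussian, $\|M\|=1$ and $N\ge16n_x$. Then $\|WW^\top\|$ has a density bounded by $7\varrho$, where
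$$\varrho:=n_x^{1/6}/\sqrt N .$$

**Theorem 1.** Let the noise be Gaussian and $N\ge16n_x$.

a) If $Z$ is independent of $\Xi$, then $\mathbb P[\mathcal U]\le22\,n_z\varrho$ for all $M$ and $\gamma$.

b) Suppose that $p$ rows of $Z$, with $1\le p\le N/2$, form a matrix that is independent of $\Xi$ and has rank $p$ almost surely. The other rows may be arbitrary. Then, for every $\gamma$,
$$\sup_{M=\sigma I,\ \sigma>0}\mathbb P[\mathcal U]\ \ge\ \max\big\{c\min\{1,p\varrho\},\ 1-C(p\varrho)^{-1/4}\big\}.$$

*Proof.* a) Write $n=n_x$. Condition on $Z$, and let $p\le n_z$ be its rank. We may assume $p\ge1$ and $22p\le\sqrt N$, since otherwise the claim is trivial. In particular, $N\ge484$ and $p\le N/484$.

Let $F_K$ be the distribution function of $\|MSM^\top\|$ for a white Wishart matrix $S$ with $K$ degrees of freedom. By (3) and rotation invariance,
$$\mathbb P[\mathcal U\mid Z]=F_{N-p}(\gamma)-F_N(\gamma). \tag{4}$$
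We compare the two terms through a correlation inequality for eigenvalues, as in [12]. For a Haar orthogonal matrix $U$, define
$$\psi(\lambda)=\mathbb P[MU\operatorname{diag}(\lambda)U^\top M^\top\preceq\gamma I].$$
This function is nonincreasing in each $\lambda_i$.

Let $\mathsf P$ be the law of the ordered eigenvalues of a white Wishart matrix with $N-p$ degrees of freedom. Let $\mathsf Q$ be the corresponding law for $N$ degrees of freedom, with every eigenvalue reduced by $3p$. Since $MM^\top\preceq I$,
$$F_{N-p}(\gamma)=\mathbb E_{\mathsf P}\psi,\qquad \mathbb E_{\mathsf Q}\psi\le F_N(\gamma+3p).$$

Put $a=(N-n-1)/2$ and $B=\{9N/4\ge\lambda_1>\dots>\lambda_n>0\}$. By the eigenvalue density (7), on $B$ we have
$$\frac{d\mathsf Q}{d\mathsf P}\propto\prod_i(\lambda_i+3p)^a\lambda_i^{p/2-a}.$$
Each factor is nonincreasing for $\lambda_i\le3(N-n-1-p)$, and hence on $B$.

The density of $\mathsf P(\cdot\mid B)$ is a product of one-variable factors and of the factors $(\lambda_i-\lambda_j)_+$ for $i<j$. It is therefore log-supermodular. Under a log-supermodular density, two nonincreasing functions are nonnegatively correlated [13, Theorem 4.2]. Thus
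$$\mathbb E_{\mathsf P}[\psi\mid B]\le\mathbb E_{\mathsf Q}[\psi\mid B].$$

For $K\ge n$, the singular values of an $n\times K$ standard Gaussian matrix lie within $\sqrt n+s$ of $\sqrt K$ with probability at least $1-2e^{-s^2/2}$ [14, Corollary 35]. Taking $s=\sqrt N/4$ gives
$$\mathsf P(B^c)+\mathsf Q(B^c)\le4e^{-N/32}\le N^{-1/2}.$$
Consequently, $F_{N-p}(\gamma)\le F_N(\gamma+3p)+N^{-1/2}$. Lemma 1 now bounds (4) by $21p\varrho+N^{-1/2}\le22p\varrho$.

b) Let $\Pi_0\preceq\Pi$ project onto the span of the $p$ rows. Then $S=\Xi(I-\Pi_0)\Xi^\top$ and $S'=\Xi\Pi_0\Xi^\top$ are independent white Wishart matrices with $N-p$ and $p$ degrees of freedom. For a unit top eigenvector $v$ of $S$, the variable $Y=v^\top S'v$ is $\chi^2_p$ and independent of $S$. With $\tau=\gamma/\sigma^2$, which we are free to choose, (3) gives
$$\mathcal U\supseteq\{\|S\|\le\tau<\|S\|+Y\}.$$

For $K\ge n_x$ degrees of freedom, the largest white Wishart eigenvalue has variance at most $CKn_x^{-1/3}$ [15, Corollary 3]. Hence $\operatorname{Var}\|S\|\le s^2$ with $s=C/\varrho$.

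By Chebyshev's inequality, $\|S\|$ lies in an interval of length $4s$ with probability at least $3/4$. Some interval $(\tau-p/4,\tau]$ therefore has probability at least $\frac34(1+16s/p)^{-1}$. The Paley–Zygmund inequality gives $\mathbb P[Y\ge p/4]\ge3/16$. Multiplying the two probabilities proves the first bound.

For the second bound, take $h=\sqrt{sp}$ and $\tau=\mathbb E\|S\|+h$. Chebyshev's inequality and the Chernoff bound $\mathbb P[Y\le\eta p]\le\sqrt{e\eta}$ give
$$\mathbb P[\mathcal U]\ge1-s/p-\sqrt{2e}\,(s/p)^{1/4}.\qquad\blacksquare$$

For a full-rank exogenous $Z$ with $n_z\le N/2$, both parts apply with $p=n_z$. The worst-case probability then has exact order $\min\{1,n_z\varrho\}$. It tends to zero if $N/(n_z^2n_x^{1/3})\to\infty$, and to one if this ratio tends to zero. Part b) also covers any dynamical system whose lifting contains $p$ linearly independent open-loop inputs.

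### B. Nonlinear systems in closed loop

When $Z$ depends on the noise, (4) is lost. The gap in (3) may then be large precisely when the noise energy is close to $\gamma$. To control this dependence, we use the fact that changing the parameter does not change the least squares residual. The exponential martingales below are those behind self-normalized bounds such as [16].

**Theorem 2.** Let the noise be Gaussian and $N\ge16n_x$. For every lifting, every causal input, and all $\theta_*$, $M$ and $\gamma$,
$$\mathbb P[\mathcal U\cap\mathcal E]\le C\,\frac{\big(n_x+n_z\log(2c_4/c_3)\big)\,n_x^{1/6}}{\sqrt N}.$$

*Proof.* Let $b=\|\Xi\Pi\|^2$ and $G=W(I-\Pi)W^\top$, so that
$$\|G\|\le\|WW^\top\|\le\|G\|+b.$$
Set $k_0=\lceil128d\rceil$. By (3) and Lemma 1,
$$\mathbb P[\mathcal U\cap\{b\le k_0\}]\le7\varrho k_0. \tag{5}$$

Fix an integer $k\ge4$ and let $\mathcal E_k=\mathcal E\cap\{k-1<b\le k\}$. Choose two deterministic nets:

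- a $\frac12$-net $\mathcal V$ of the unit sphere of $\mathbb R^{n_x}$;
- a net $\mathcal L$, of mesh $\frac14\sqrt{k/(c_4N)}$, of the centered ball of radius $\sqrt{k/(c_3N)}$ in $\mathbb R^{n_z}$.

By the volume bound, the number of pairs $(v,\ell)\in\mathcal V\times\mathcal L$ can be taken to be at most
$$5^{n_x}\big(1+8\sqrt{c_4/c_3}\big)^{n_z}\le e^{4d}.$$
For each pair, define
$$\Lambda=\exp\big(v^\top\Xi Z^\top\ell-\tfrac12|\ell^\top Z|^2\big),\qquad \tilde\Xi=\Xi-v\ell^\top Z.$$
Given $\mathcal F_t$, the $t$-th factor of $\Lambda$ has mean one and shifts the mean of $\xi_t$ to $v\ell^\top z_t$. Thus $\Lambda\,d\mathbb P$ is a probability measure under which $\tilde\Xi$ is a standard Gaussian matrix.

On $\mathcal E_k$, some $v\in\mathcal V$ satisfies $|v^\top\Xi\Pi|^2\ge b/4$. Write $v^\top\Xi\Pi=\hat\ell^\top Z$. Then $c_3N|\hat\ell|^2\le k$, so some $\ell\in\mathcal L$ satisfies $|(\hat\ell-\ell)^\top Z|^2\le k/16$. For this pair,
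$$\log\Lambda=\tfrac12|\hat\ell^\top Z|^2-\tfrac12|(\hat\ell-\ell)^\top Z|^2\ge\frac{k-1}8-\frac k{32}\ge\frac k{16}. \tag{6}$$
Moreover,
$$\tilde\Xi(I-\Pi)=\Xi(I-\Pi),\qquad \tilde\Xi\Pi=(I-vv^\top)\Xi\Pi+v(\hat\ell-\ell)^\top Z.$$
The second identity gives $\|\tilde\Xi\Pi\|^2\le2k$. If $\mathcal U$ also occurs, then
$$\gamma-k<\|G\|\le\|M\tilde\Xi\|^2\le\|G\|+2k\le\gamma+2k.$$

Under $\Lambda\,d\mathbb P$, Lemma 1 bounds the probability that $\|M\tilde\Xi\|^2$ lies in this interval by $21k\varrho$. Using (6) and summing over the pairs yields
$$\mathbb P[\mathcal U\cap\mathcal E_k]\le21k\varrho\,e^{4d-k/16}.$$
For $k>k_0$, the right-hand side is at most $21k\varrho\,e^{-k/32}$. Summing over these $k$ and adding (5) completes the proof. $\blacksquare$

For $n_z\ge n_x$ and bounded $c_4/c_3$, the bound has order $n_z\varrho$. This cannot be improved: apply Theorem 1 b) to a deterministic $Z$ with $ZZ^\top=NI$ and $n_z\le N/2$.

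**Remark 1.** Suppose a controller is released only if $\mathcal E$ holds, $\Theta$ is nonempty, and its specification is certified on all of $\Theta$. Theorem 2 then bounds the probability of releasing a controller that violates the specification on the true system. No knowledge of the covariance is needed. The level $\delta$ of [1] limits how often a correct noise model is rejected, but it does not enter this guarantee.

**Remark 2.** The bound $\gamma$ must not be fitted to the data. If it is selected from $m$ values fixed in advance, the upper bounds are multiplied by $m$. If instead it is raised until $\Theta$ first becomes nonempty, then by (3) failure is certain for scalar Gaussian noise and nonzero exogenous regressors.

### C. Sub-Gaussian noise

The protection comes from the fluctuation of the noise energy. Beyond Gaussian noise, it is governed by
$$\alpha=\min_{|v|=1}\operatorname{Var}\big[(v^\top\xi_t)^2\big].$$
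We have $\alpha=0$ exactly when some projection $v^\top\xi_t$ takes only the values $\pm1$.

**Theorem 3.**

a) If $\alpha>0$, there is a constant $C_\xi$, depending only on the law of $\xi_t$ (including its dimension), such that
$$\mathbb P[\mathcal U\cap\mathcal E]\le C_\xi\,\frac{d+\log N}{\sqrt N}$$
for every $N$, lifting, causal input, $\theta_*$, $M$ and $\gamma$.

b) If $\alpha=0$, take $z_t\equiv1$ and $c_3=c_4=1$. For every odd $N\ge3$ and every $\gamma$, some $M$ gives $\mathbb P[\mathcal U\cap\mathcal E]=1$.

*Proof.* a) Choose $K\ge1$ such that $\mathbb Ee^{y^\top\xi_t}\le e^{K^2|y|^2/2}$ for all $y$. In the notation of the previous proof, $\mathbb E\Lambda^{1/K^2}\le1$. The derivation of (6) is deterministic, so Markov's inequality gives $\mathbb P[\mathcal E_k]\le e^{4d-k/(16K^2)}$. With $\beta=\lceil64K^2(d+\log N)\rceil$, summing over $k>\beta$ gives
$$\mathbb P[\mathcal E\cap\{b>\beta\}]\le16K^2N^{-4}.$$

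Let $T=\Xi\Xi^\top$. On $\mathcal U\cap\{b\le\beta\}$, the inequality $MTM^\top\preceq\gamma I$ fails, while $M(T-\beta I)M^\top\preceq\gamma I$ holds. The first inequality is equivalent to a family of constraints $v^\top Tv\le c_v$, where the $c_v$ are deterministic and $v$ ranges over the unit vectors in the range of $M^\top$.

Write $\xi_t\xi_t^\top-I$ as a linear image of a centered isotropic vector $\eta_t\in\mathbb R^m$, with $m\le n_x^2$. Put $Y=N^{-1/2}\sum_t\eta_t$. Then $v^\top Tv=N+\sqrt N\,a_v^\top Y$ with $|a_v|^2\ge\alpha$. Define the closed convex sets
$$\mathcal K_h=\{y\mid a_v^\top y\le(c_v-N)/\sqrt N+h|a_v|\ \text{ for all }v\}.$$
The event $\mathcal U\cap\{b\le\beta\}$ implies $Y\in\mathcal K_h\setminus\mathcal K_0$ for $h=\beta/\sqrt{\alpha N}$.

Every point of $\mathcal K_h\setminus\mathcal K_0$ lies within distance $h$ of the complement of $\mathcal K_h$. Such an inner shell of a convex set has standard Gaussian measure at most $4m^{1/4}h$, by [17] and [18, Proposition 1.1]. On convex sets, the law of $Y$ differs from the standard Gaussian law by at most $(42m^{1/4}+16)\,\mathbb E|\eta_t|^3/\sqrt N$ [18, Theorem 1.1]. Applying this to $\mathcal K_h$ and $\mathcal K_0$ proves a).

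b) Choose a unit vector $v$ with $v^\top\xi_t=\pm1$, and let $M=\sigma e_1v^\top$. A sum of an odd number of signs has modulus at least one, so
$$\|W(I-\Pi)W^\top\|\le\sigma^2(N-1/N)<\sigma^2N=\|WW^\top\|.$$
Take $\sigma^2=\gamma/(N-1/N)$ and apply (3). $\blacksquare$

### D. Other noise sets

A different description of the noise might seem able to give a more reliable warning. The next result limits the possible gain.

**Proposition 1.** Let $\mathcal W\subset\mathbb R^{n_x\times N}$ be a compact set of standard Gaussian measure at least $1/2$. Let $Z$ be a standard Gaussian matrix independent of the noise. There is $\sigma\ge1$ such that, for $w_t\sim\mathcal N(0,\sigma^2I)$, the set $\{\theta\mid X-\theta Z\in\mathcal W\}$ is nonempty and misses $\theta_*$ with probability at least
$$\min\Big\{\frac18,\ \frac{\lfloor n_z/n_x\rfloor}{2000\sqrt{n_xN}}\Big\}.$$

*Proof.* Let $\mu$ be the standard Gaussian measure in dimension $D=n_xN$, and let $g,\zeta$ be independent with law $\mu$. We first show that, for every $\sigma$-compact set $A$,
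$$\tfrac12\le\mu(A)\le\tfrac34\quad\Longrightarrow\quad\mathbb E\mu(A+\mathbb R\zeta)-\mu(A)\ge\frac1{1000\sqrt D}.$$

Put $\tau=1/(20\sqrt D)$, $g'=(g+\tau\zeta)/\sqrt{1+\tau^2}$ and $B=A/\sqrt{1+\tau^2}$. The difference to be bounded is at least $\mathbb P[g\notin A,\ g'\in B]$. Let $a,a'$ be the standard normal quantiles of $\mu(A)$ and $\mu(B)$, so that $0\le a\le0.68$.

Borell's inequality [19] states that
$$\mathbb P[g\in A,\ g'\in B]\le\mathbb P[g_1\le a,\ g_1'\le a'].$$
Pinsker's inequality gives $|\mu(A)-\mu(B)|\le\tau^2\sqrt{D/8}$. Therefore,
$$\begin{aligned}\mathbb P[g\notin A,\ g'\in B]&\ge\mathbb P[g_1>a,\ g_1'\le a]-\tau^2\sqrt{D/8}\\&\ge\mathbb P[a<g_1\le a+\tau]\,\mathbb P[\zeta_1\le-1]-\tau^2\sqrt{D/8}\\&\ge\tau/25-\tau^2\sqrt{D/8}\ \ge\ 1/(1000\sqrt D).\end{aligned}$$

By continuity and compactness, some $\sigma\ge1$ gives $\mu(A_0)=1/2$ for $A_0=\mathcal W/\sigma$. Let $m=\lfloor n_z/n_x\rfloor$, and take $m$ disjoint blocks $\zeta^1,\dots,\zeta^m$ of $n_x$ rows of $Z$. Define
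$$A_k=A_{k-1}+\mathbb R\zeta^k,\qquad s_k=\mathbb E\mu(A_k)-\tfrac12.$$
An undetected failure occurs whenever $\Xi\in A_m\setminus A_0$, which has probability $s_m$.

If $s_m<1/8$, Markov's inequality gives $\mathbb P[\mu(A_{k-1})\le3/4]\ge1/2$ for every $k\le m$. The first step then yields $s_k-s_{k-1}\ge1/(2000\sqrt D)$. Summing over $k$ finishes the proof. $\blacksquare$

For $n_x=1$, this matches Theorem 1 a). In that case the energy bound is optimal, up to a constant, among all the noise sets in Proposition 1.

## IV. Analytical Evaluation

We compare three estimators for scalar noise $w_t\sim\mathcal N(0,\sigma^2)$ with unknown $\sigma$.

*Energy bound.* For two linearly independent exogenous regressors, (4) gives
$$\mathbb P[\mathcal U]=\frac{y^ke^{-y}}{\Gamma(k+1)},\qquad y=\frac{\gamma}{2\sigma^2},\quad k=\frac N2-1.$$
The maximum over $\sigma$ occurs at $y=k$. By Stirling's formula, it is at most $1/\sqrt{\pi(N-2)}$ and is asymptotic to this value. With $N=1000$, no choice of $\sigma$ and $\gamma$ makes an undetected failure more likely than $1.8\%$.

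*Per-sample bound.* Impose $|w_t|\le\bar w$ and take $z_t\equiv1$. The set is nonempty exactly when $\max_tw_t-\min_tw_t\le2\bar w$. Choose $\sigma$ so that $\bar w/\sigma$ is the usual centering constant for the maximum of $N$ standard Gaussian variables.

The normalized upper and lower extremes converge to independent Gumbel variables $-\log E_1$ and $-\log E_2$, where $E_1,E_2$ are standard exponential [20]. The probability of undetected failure thus converges to
$$\mathbb P[E_1E_2\ge1,\ \min\{E_1,E_2\}<1]=\int_0^\infty e^{-x-1/x}\,dx-e^{-2}\approx0.144 .$$
With per-sample bounds, the worst-case probability does not vanish.

*Least squares ellipsoid.* An ellipsoid calibrated to an assumed variance is never empty. For full-rank exogenous regressors, its probability of undetected failure tends to one as $\sigma\to\infty$, for every $N$.

## V. Conclusion

For Gaussian noise, the emptiness test of [1] carries a finite-sample guarantee that is uniform over the noise covariance. With full-rank exogenous regressors, it needs a sample size of order $n_z^2n_x^{1/3}$. A corresponding bound holds under feedback for data that pass an excitation check. The results concern errors in the covariance and do not cover colored noise or an incorrect lifting. It remains open whether the additive term $n_x$ in Theorem 2 and the logarithm of $N$ in Theorem 3 are necessary.

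## Appendix

*Proof of Lemma 1.* We combine a change of variables with two integrations by parts, the latter being loop equations in the sense of [21].

Restricting to the range of $\Sigma=MM^\top$, we may assume $\Sigma\succ0$ in dimension $n\le n_x$. With $a=(N-n-1)/2$, the unordered eigenvalues of $WW^\top$ have density [22, Theorem 3.2.18]
$$\pi(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^a\;e^{\Psi(\lambda)}, \tag{7}$$
where
$$\Psi(\lambda)=\log\int_{O(n)}\exp\big(-\tfrac12\operatorname{tr}(\Sigma^{-1}U\operatorname{diag}(\lambda)U^\top)\big)\,dU.$$
The function $\Psi$ is smooth, symmetric and convex. In particular,
$$(\lambda_i-\lambda_j)(\partial_i\Psi-\partial_j\Psi)\ge0.$$

The distribution function $F(t)=\int_{[0,t]^n}\pi$ is smooth for $t>0$. By (7), $F'(t)$ is at most a constant times $t^{nN/2-1}e^{-t/2}$. Hence $F'$ attains its maximum at some $t>0$, where $F''(t)=0$. Put $H=tF'(t)/F(t)$. Since $\|\Sigma\|=1$,
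$$F(t)/t\le\mathbb P[\chi_N^2\le t]/t\le\mathbb E[1/\chi_N^2]=1/(N-2).$$
Thus $F'(t)\le H/(N-2)$. As $N\ge16$, it suffices to prove
$$H\le6\sqrt N\,n^{1/6}. \tag{8}$$

Assume $H>4$, since otherwise (8) holds, and set $R=H/4$. Rescaling $\Sigma$ leaves $H$ unchanged, so we may arrange that $t=1-1/R$. From now on, $\mathbb E$ denotes expectation conditional on $\lambda\in[0,t]^n$. Define
$$r_i=\frac1{1-\lambda_i}\in[1,R],\qquad m_k=\sum_ir_i^k,\qquad Q=\tfrac12(m_2^2+m_4)+am_2.$$
Note that $\partial_ir_i=r_i^2$ and $r_i-r_j=r_ir_j(\lambda_i-\lambda_j)$.

*Step 1: Change of variables.* For $|s|<1/R$, the map $T_s:\lambda_i\mapsto\lambda_i+s(r_i-1)/R$ sends $[0,t]^n$ diffeomorphically onto $[0,t(1+s)]^n$. By (7),
$$\frac{F(t(1+s))}{F(t)}=\mathbb E\Big[\prod_{i\le j}\Big(1+\frac{sr_ir_j}R\Big)\prod_i\Big(1+\frac{sr_i}R\Big)^ae^{\Psi(T_s\lambda)-\Psi(\lambda)}\Big].$$
Take logarithms, apply Jensen's inequality, and add the results for $s$ and $-s$. The terms involving $\Psi$ have a nonnegative sum by convexity. Dividing by $s^2$ and letting $s\to0$ gives $t^2(\log F)''(t)\ge-\mathbb EQ/R^2$. Since $F''(t)=0$, the left-hand side equals $-H^2$. Hence
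$$16R^4\le\mathbb EQ. \tag{9}$$

*Step 2: Integration by parts.* Let $\omega(r)$ be either $r^2-1$ or $r-1$, and set
$$\omega_i=\omega(r_i),\qquad\Omega=\sum_i\omega_i,\qquad q=\frac1\Omega\sum_i\omega_ir_i\in[1,R].$$
Let $f(r)=\omega(r)(r-q)$ and $U_i=f(r_i)$. Then $\sum_iU_i=0$. Whenever the numbers $\psi_i$ are ordered like the $\lambda_i$,
$$\sum_iU_i\psi_i=\frac1\Omega\sum_{i<j}\omega_i\omega_j(r_i-r_j)(\psi_i-\psi_j)\ge0. \tag{10}$$

For $V=gU$, with $g\ge0$ smooth on $[0,t]^n$, define
$$\mathcal DV=\sum_i\partial_iV_i+\sum_{i<j}\frac{V_i-V_j}{\lambda_i-\lambda_j}+a\sum_i\frac{V_i}{\lambda_i}.$$
Integrate $\sum_i\partial_i(V_i\pi)$ over $[0,t]^n$. The density is absolutely continuous in each variable and vanishes at $\lambda_i=0$, and $V$ has bounded derivatives. By (10), $\sum_iV_i\partial_i\Psi\ge0$. The faces $\lambda_i=t$ together carry mass $F'(t)$. It follows that
$$\mathbb E\,\mathcal DV\le LH\quad\text{if }V_i/\lambda_i\le L\text{ on each face }\lambda_i=t. \tag{11}$$

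Differentiating $\sum_jU_j=0$ gives $\partial_iq=r_i^2f'(r_i)/\Omega$. Using also $1/\lambda_i=1+1/(r_i-1)$, we obtain
$$\mathcal DU=\tfrac12S_1+\tfrac12S_2-S_3+aS_4,$$
where
$$S_1=\sum_{i,j}r_ir_jf[r_i,r_j],\qquad S_2=\sum_ir_i^2f'(r_i),$$
$$S_3=\sum_i\frac{\omega_i}\Omega r_i^2f'(r_i),\qquad S_4=\sum_i\frac{f(r_i)}{r_i-1}.$$
Here $f[\cdot,\cdot]$ is the divided difference, equal to $f'$ on the diagonal. A monomial $r^k$ in $f$ contributes $\sum_{l=1}^km_lm_{k+1-l}$ to $S_1$.

*Step 3: The choice $\omega=r^2-1$.* Here $f=r^3-qr^2-r+q$. The identity $\sum_iU_i=0$ and inequality (10) with $\psi_i=r_i$ give
$$m_3-qm_2=m_1-qn,\qquad m_4-qm_3\ge m_2-qm_1.$$
Consequently,
$$\begin{aligned}S_1&=m_2^2+m_1^2-2qnm_1,\\ S_2&=3m_4-2qm_3-m_2\ge m_4-2qm_1,\\ S_3&\le3R^4,\\ S_4&=m_2+m_1-q(m_1+n)\ge m_2-2qm_1.\end{aligned}$$
Since $n+1+2a=N$ and $q\le R$, we get $\mathcal DU\ge Q-NRm_1-3R^4$. On the face $\lambda_i=t$,
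$$U_i/\lambda_i=R(R+1)(R-q)\le R^3.$$
Hence (11), with $H=4R$, yields
$$\mathbb EQ\le7R^4+NR\,\mathbb Em_1. \tag{12}$$

*Step 4: The choice $\omega=r-1$.* Now $f=r^2-(1+q)r+q$, $\Omega=m_1-n$, and $m_2=(1+q)m_1-qn$. Put $\nu=q\Omega=\sum_i\omega_ir_i$. Using (10) and $f'(r_i)\le2\omega_i\le2\Omega$, we find
$$\begin{aligned}S_1&=m_1^2+q(\Omega^2-n^2),\\ S_2&\ge\sum_ir_i^2(r_i-q)=\sum_i(r_i+1)U_i+m_1-qn\ge-qn,\\ S_3&\le2R\nu,\\ S_4&=m_1-qn\ge-qn.\end{aligned}$$
Thus $\mathcal DU\ge\frac q2(\Omega^2-nN)-2R\nu$.

Take $g=\chi(\Omega)/\nu$, where $\chi$ is smooth, nondecreasing, $[0,1]$-valued, and zero on $[0,\sqrt{nN}]$. We have
$$\sum_iU_i\partial_i\Omega=\sum_iU_ir_i^2\ge0$$
by (10). Since $U_i\le\omega_i^2$, we also have
$$\sum_iU_i\partial_i\nu=\sum_iU_ir_i^2(2r_i-1)\le2R\nu^2.$$
The product rule $\mathcal D(gU)=g\,\mathcal DU+\sum_iU_i\partial_ig$ now gives
$$\mathcal D(gU)\ge\chi(\Omega)\big[\tfrac12(\Omega-nN/\Omega)-4R\big].$$

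On the face $\lambda_i=t$, we have $\nu\ge R(R-1)$, so $gU_i/\lambda_i\le1$. Apply (11) and let $\chi$ increase to the indicator of $(\sqrt{nN},\infty)$. On that interval, $\Omega-nN/\Omega\ge\Omega-\sqrt{nN}$. Therefore,
$$\mathbb E(\Omega-\sqrt{nN})_+\le2H+8R=16R.$$
Since $m_1=\Omega+n$ and $n\le N$,
$$\mathbb Em_1\le2\sqrt{nN}+16R. \tag{13}$$

*Step 5: Combining the bounds.* Inequalities (9), (12) and (13) give
$$9R^3\le2N\sqrt{nN}+16NR.$$
Writing $R=y\sqrt N\,n^{1/6}$, we obtain $9y^3\le2+16y$, which forces $y<3/2$. Since $H=4R$, this proves (8). $\blacksquare$
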